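\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Queue Length Regret over Arbitrary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter serves its queue over one of $N$ channels in each time slot and sees the state of that channel only. Its queue length regret is its total backlog minus that of the best fixed channel. Stahlbuhk, Shrader and Modiano showed that this regret is bounded for i.i.d.\ channels, because exploration is free while the queue is empty. We determine the regret when arrivals and channels are arbitrary sequences. Against any channel that keeps up with the traffic over windows of polylogarithmic length, the minimax regret over $T$ slots is $N^{1/3}T^{2/3}+N^2$, up to logarithmic factors. One policy, with no parameters, attains this rate. Although the transmitter pays nothing to change channels, the $T^{2/3}$ lower bound holds even if traffic is periodic and no channel ever holds more than two packets. We then identify what bounded regret depends on. With Bernoulli traffic that is independent of the channels, it extends to hidden Markov channels and to deterministic channels with a backlog gap. With periodic traffic, it is impossible for hidden Markov channels. Finally, any policy with bounded regret on i.i.d.\ problems has linear regret in the worst case.
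\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{wireless} transmitter stores arriving packets in a queue and picks one of $N$ channels in every time slot. If that channel is ON, one packet leaves. The transmitter learns the state of the chosen channel, even when it has nothing to send. Its goal is a delay close to that of the best channel. Following Stahlbuhk, Shrader and Modiano \cite{ssm}, we measure this by the queue length regret $E\sum_{t<T}(Q^\pi(t)-Q^i(t))$. Here $Q^\pi$ is the backlog of the learning policy, and $Q^i$ is the backlog obtained by always using channel $i$.

The main result of \cite{ssm} is that this regret is $O(1)$ when all processes are i.i.d.\ and some channel stabilizes the queue. In that model, the best channel is the one with the highest rate. Real channels fade and meet interference, and then rate no longer determines delay. A channel that is ON in every second slot can give far less delay than one that is ON $90\%$ of the time but has long outages. We ask whether a transmitter can match the delay of the best channel with no statistical model at all, and at what cost.

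Empty periods suggest an answer. A policy that moves to channel $i$ while its queue is empty has backlog at most $Q^i$ for as long as it stays there. Thus, changing channels appears to be free, and one might expect the $\sqrt T$ regret of adversarial bandits \cite{auer}.

We show that this expectation is wrong. Call a channel $b$-stabilizing if it offers more services than there are arrivals in every window of at least $b$ slots. For $b$ between $C\log T$ and any fixed power of $\log T$, the minimax regret against such channels is
\[
\widetilde\Theta\big(N^{1/3}T^{2/3}+N^2\big),
\]
where the tilde hides logarithmic factors. The upper bound makes the excess average backlog vanish on every such sequence of arrivals and channel states. The lower bound shows that the queue creates its own switching cost: each channel's service pattern can suit the backlog that this channel has built up, and suit any other backlog badly.

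We also determine how far bounded regret extends. If the traffic is Bernoulli and independent of the channels, the channels need not be memoryless, mutually independent, or even random. The assumption on the traffic cannot be dropped. Under periodic traffic, hidden Markov channels already force logarithmic regret.

Learning in queues with i.i.d.\ service is also studied in \cite{krish,freund}. Work on restless bandits, such as \cite{tekin}, allows channel memory but maximizes throughput. For adversarial models, \cite{walton} bounds the backlog difference at a given time, and \cite{huang} proves stability. The closest results concern the largest difference $\max_t(Q^\pi(t)-Q^i(t))$. Krishnakumar and Sinha \cite{ks} bound it by $\widetilde O(\sqrt N\,T^{3/4})$. Lee and Kim \cite{lk} improve this to $\widetilde O(\sqrt{NL})$, where $L$ is the longest busy period, while keeping bounded regret in the i.i.d.\ case. These bounds need no stabilizing channel. Summed over time, however, they are at least linear, and Section~\ref{sec:old} shows that both types of policy do have linear regret. To our knowledge, no sublinear bound on the cumulative regret was known for arbitrary channels under bandit feedback.

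Our tools have several sources. The policy for arbitrary channels uses the blocking idea of Arora, Dekel and Tewari \cite{adt} and the action-dependent learning rates of Bubeck et al.\ \cite{bdhn}. Li et al.\ \cite{li} combine blocking with the removal of destabilizing controllers and obtain $T^{2/3}$ regret in switching control. They assume exponential contraction with known parameters, whereas a queue drains at a bounded rate. Our lower bound is a reduction from the theorem of Dekel, Ding, Koren and Peres on bandits with switching costs \cite{ddkp}. The same authors showed that certain losses with memory can imitate a switching cost \cite{composite}. Our task is to produce one from the dynamics of a single queue with ON/OFF channels.

Section~\ref{sec:setup} defines the problem, and Section~\ref{sec:old} treats existing policies. Section~\ref{sec:upper} gives two new policies, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:end} concludes. The lemmas are proved in the appendices.

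\section{Problem Setup}\label{sec:setup}

\subsection{Problem Description}

An \emph{instance} consists of binary sequences $A(t)$ and $D^1(t),\dots,D^N(t)$, for $t=0,1,\dots$, with $N\ge2$. A packet arrives in slot $t$ if $A(t)=1$, and channel $i$ is ON if $D^i(t)=1$. The instance is fixed in advance. If it is random, it is independent of the policy's own randomization.

In slot $t$, a policy $\pi$ chooses $u(t)\in[N]$ from its past observations. It then observes $A(t)$ and $D^{u(t)}(t)$. As in \cite{ssm},
\[
Q^\pi(t+1)=\big(Q^\pi(t)-D^{u(t)}(t)\big)^++A(t),\qquad Q^\pi(0)=0 .
\]
The \emph{cost} of a set of slots is the sum of their backlogs. The regret against channel $i$ is
\[
R_i^\pi(T)=E\sum_{t=0}^{T-1}\big(Q^\pi(t)-Q^i(t)\big).
\]

Channel $i$ is \emph{$b$-stabilizing up to $T$} if every interval of at least $b$ slots in $[0,T)$ contains more ON slots of $i$ than arrivals. Some such slack is necessary, since otherwise one lost service can give linear regret \cite[Theorem 4]{ssm}. An i.i.d.\ channel whose rate exceeds that of Bernoulli traffic is $O(\log T)$-stabilizing with probability at least $1-T^{-3}$, by Hoeffding's inequality. Thus $b$ of order $\log T$ is the natural scale.

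Let $\overline R^\pi(b,T)$ be the supremum of $R_i^\pi(T)$ over all deterministic instances and all channels $i$ that are $b$-stabilizing up to $T$. The other channels are unrestricted.

\subsection{Analyzing Queue Length Regret}

For a sequence $X$, write $X[s,t)=\sum_{r=s}^{t-1}X(r)$. Let $U^i(t)=D^i(t)\mathbf 1\{Q^i(t)=0\}$ be the unused service of channel $i$. Induction gives
\begin{align}
Q^i(t)&=\max_{0\le s<t}\big(A[s,t)-D^i[s+1,t)\big),\qquad t\ge1,\label{eq:lindley}\\
D^i[s,t)-A[s,t)&=U^i[s,t)+Q^i(s)-Q^i(t).\label{eq:unused}
\end{align}
By \eqref{eq:lindley}, a channel that is $b$-stabilizing up to $T$ has $Q^i(t)\le b$ for $t\le T$. The dynamics are monotone: under the same arrivals and services, a smaller backlog never overtakes a larger one.

Our lower bounds use random instances. Regret never exceeds $T^2$. Hence, if the mean regret is at least $r>1$ and some property fails with probability at most $T^{-2}$, then some deterministic instance with that property has regret at least $r-1$.

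The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Sections~\ref{sec:arb} and~\ref{sec:lower} and their appendices. Elsewhere they may depend on the law of the instance.

\section{Regret of Existing Policies}\label{sec:old}

Traditional bandit algorithms, and the policy of \cite{ks}, do not use the arrivals. The policies of \cite{ssm,lk} have bounded regret on i.i.d.\ problems. (The model of \cite{lk} agrees with ours on binary sequences after shifting the arrivals by one slot.) Either property forces linear worst-case regret.

\begin{theorem}\label{thm:old}
Let $N=2$.

(a) If $\pi$ does not use the arrivals, then $\overline R^\pi(8,T)\ge\lfloor T/4\rfloor/4$.

(b) Fix independent Bernoulli arrival and channel processes with rates $0<\lambda<\mu_2<\mu_1<1$. If $R_1^\pi(T)=o(\log T)$ on this instance, then $\overline R^\pi(C\log T,T)\ge cT$ for infinitely many $T$.
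\end{theorem}

\begin{IEEEproof}
(a) Both channels are OFF in slot $4n$ and ON in slots $4n+2$ and $4n+3$. In slot $4n+1$, exactly one is ON, chosen by a fair coin. For $i=1,2$, instance $i$ has $A(4n)=D^i(4n+1)$ and no other arrivals. Both channels are $8$-stabilizing.

In instance $i$, channel $i$ serves every packet at once. The policy pays an extra unit whenever $D^i(4n+1)=1$ and $u(4n+1)\ne i$. Its decision is independent of the current coin and has the same law in both instances. The two regrets therefore sum to at least $\lfloor T/4\rfloor/2$.

(b) Let $F(t)=P(A(t-1)=1,\,u(t)=2)$. We repeat a step from \cite[Theorem 1]{ssm}. Replacing the decision in slot $t$ by channel $1$ lowers $EQ^\pi(t+1)$ by at least $(\mu_1-\mu_2)F(t)$. No policy has a smaller mean backlog than channel $1$. Hence $F[1,T)=o(\log T)$. For any integer $K\ge2$, there are then infinitely many $s$ with $F[s,Ks)\le\lambda/2$.

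Take such an $s$ and set $T=Ks$. Modify the instance by turning channel $2$ ON whenever $t\ge s$ and $A(t-1)=1$. With probability at least $1-\lambda/2$, the policy chooses channel $2$ in none of these slots before $T$, and it acts identically in the two instances. So in the modified instance,
\[
E[Q^\pi(t+1)-A(t)]\ge(1-\mu_1)\,P(A(t-1)=1,\,u(t)=1)\ge(1-\mu_1)\lambda/2,\qquad s\le t<T.
\]
The left side is nonnegative for all $t$.

Now consider $Q^2(t)-A(t-1)$. Up to time $s$ it has bounded second moment, because $\mu_2>\lambda$. Afterwards it never increases, and while positive it falls with probability $(1-\lambda)\mu_2$ in each slot. Its expected sum is thus at most $Cs$. It follows that
\[
R_2^\pi(T)\ge(1-\mu_1)\lambda(T-s-1)/2-Cs\ge cT
\]
once $K$ is large. The modification only adds service, so channel $2$ is $(C\log T)$-stabilizing with probability at least $1-T^{-2}$.
\end{IEEEproof}

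\section{Regret of Policies That Use Empty Periods}\label{sec:upper}

We give one policy for arbitrary instances and one for Bernoulli traffic. By Theorem~\ref{thm:old}(b), no single policy can have both guarantees.

\subsection{Arbitrary Arrivals and Channels}\label{sec:arb}

\begin{theorem}\label{thm:upper}
There is a policy $\pi_1$, depending only on $N$, with the following property. For every instance, every $T\ge2$, every $b\ge1$, and every channel $i$ that is $b$-stabilizing up to $T$,
\[
R_i^{\pi_1}(T)\le C\,b^4\big(N^{1/3}T^{2/3}\log T+N^2\big).
\]
\end{theorem}

The policy is given in Fig.~\ref{fig:one}. It tries each channel from an empty queue, so the cost it measures never exceeds that channel's own cost. Since $b$ is unknown, an action is a channel together with a cap $H$ on the backlog. Actions with large caps receive small weights and small learning rates. Between rounds, the routine \textsc{Clear} empties the queue. The term $H^3$ in the loss charges each action for the backlog it may leave behind.

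\begin{figure}[t]
\hrule\medskip
\textbf{Epochs.} Epoch $m=0,1,\dots$ consists of $n=N4^m$ consecutive blocks of $\tau=2^m$ slots. Its actions are the pairs $a=(j,H)$ with $j\in[N]$ and $H\in\{1,2,4,\dots,\tau\}$. Action $a$ has learning rate $\eta_a=1/(nH^4)$ and initial probability $p_a\propto H^{-4}$.

\smallskip
\textbf{Rounds.} A round starts at a time $s$ with an empty queue, and belongs to the epoch containing $s$.
\begin{enumerate}
\item Draw $(j,H)$ from $p$. Schedule $j$ until the first time $e>s$ at which a new block starts or $Q^{\pi_1}(e)>H$.
\item Set $\ell=H^3+Q^{\pi_1}[s,e)$. Set $\hat\ell_a=\ell/p_a$ for the drawn action and $\hat\ell_a=0$ for the others.
\item If $Q^{\pi_1}(e)>H$, delete the drawn action for the rest of the epoch.
\item For each remaining action, replace $p_a$ by $p_ae^{-\eta_a(\hat\ell_a-\nu)}$, where $\nu$ makes the sum equal to $1$.
\item Call \textsc{Clear}. The next round starts when it returns.
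\end{enumerate}

\smallskip
\textbf{Clear.} A pair $(j',\beta)$, initially $(1,1)$, is kept across all calls and epochs. While the queue is non-empty, run a \emph{trial}: schedule $j'$ for $\beta$ slots, stopping early if the queue empties. The trial \emph{fails} if it does not lower the backlog. After a failure, increase $j'$ by one. If $j'$ then exceeds $N$, set $j'=1$ and double $\beta$.
\medskip\hrule
\caption{Policy $\pi_1$ for Theorem~\ref{thm:upper}. Actions with $H=\tau$ are never deleted, so step 4 is well defined.}
\label{fig:one}
\end{figure}

In the next two lemmas, channel $i$ is $B$-stabilizing for all time. The first says that \textsc{Clear} pays for its search only once. The second bounds the losses in an epoch. They are proved in Appendices~\ref{app:clear} and~\ref{app:epoch}.

\begin{lemma}\label{lem:clear}
The failed trials of all calls have total length at most $4NB$. A call that starts with backlog $q$ and spends $F$ slots in failed trials terminates, and costs at most $q^3/8+C(B^3+BF^2)$.
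\end{lemma}

\begin{lemma}\label{lem:epoch}
An epoch has at most $2n$ rounds, and
\[
E\sum_{\mathrm{rounds}}\ell\le\sum_{t\in\mathrm{epoch}}Q^i(t)+CB^4n\log(2N\tau).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Regret is at most $T^2$, so assume $N\le T$. From time $T$ on, remove all arrivals and turn all channels ON. This does not affect $R_i^{\pi_1}(T)$. It makes channel $i$ $B$-stabilizing for all time with $B=2b$, and channel $i$ costs at most $b^2$ from time $T$ on.

Each call of \textsc{Clear} starts with $q\le H+1\le2H$. By Lemma~\ref{lem:clear}, a round together with its call costs at most $\ell+C(B^3+BF^2)$, and the terms $BF^2$ sum to at most $16N^2B^3$. Now sum Lemma~\ref{lem:epoch} over the epochs that start before $T$. Their values of $n$ grow geometrically. The last one has $N8^m\le8T$, and hence $n\le4N^{1/3}T^{2/3}$. This gives the bound.
\end{IEEEproof}

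\subsection{Bernoulli Arrivals and Channels with Memory}\label{sec:bern}

We now let $A(t)$ be i.i.d.\ Bernoulli with unknown rate $\lambda\in(0,1)$, independent of the channels. The channels may have any joint law, and may be deterministic.

For a binary word $v$ of length $d$, let $f_\lambda(v)$ be the mean backlog after $d$ slots of a queue that starts empty and is offered the services $v$. Then $0\le f_\lambda\le d$ and $|f_\lambda-f_{\lambda'}|\le d|\lambda-\lambda'|$. Changing one bit of $v$ changes $f_\lambda(v)$ by at most $1$.

Let $q_d^j(t)$ be $f_\lambda$ applied to the last $\min(d,t)$ states of channel $j$ before time $t$. By \eqref{eq:lindley}, it is nondecreasing in $d$ and at most $q^j(t)=E[Q^j(t)\mid\text{channels}]$. A star will refer to channel $i^*$.

\begin{assumption}\label{as}
There are a channel $i^*$, a rate $\rho>\lambda$, and constants $K,\theta,\gamma,d_0>0$ such that:

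(i) $P(D^*[s,s+n)\le\rho n)\le Ke^{-\theta n}$ for all $s$ and $n$;

(ii) $P\big(\sum_{t<T}(q_{d_0}^j(t)-q^*(t))<\gamma T\big)\le KT^{-3}$ for all $T\ge1$ and $j\ne i^*$.
\end{assumption}

Part (i) says that $i^*$ keeps up with the traffic. Part (ii) says that every other channel has a larger average backlog, and that windows of some fixed length reveal this. The other channels need not be stabilizing. The following cases are verified in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop}
Assumption~\ref{as} holds in each of these cases.

(a) The vector of channel states is a function of a finite irreducible Markov chain. Channel $i^*$ has rate above $\lambda$ and strictly the smallest steady-state mean backlog.

(b) The channels are deterministic. For some $\rho'>\lambda$ and $\sigma$, each is ON at least $\rho'n-\sigma$ times in any $n$ consecutive slots. Also, $\liminf_T T^{-1}\sum_{t<T}E[Q^j(t)-Q^*(t)]>0$ for all $j\ne i^*$.
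\end{proposition}

\begin{theorem}\label{thm:bounded}
There is a policy $\pi_2$, depending only on $N$, such that under Assumption~\ref{as},
\[
E\sum_{t=0}^\infty\big(Q^{\pi_2}(t)-Q^*(t)\big)^+<\infty .
\]
In particular, $R_{i^*}^{\pi_2}(T)=O(1)$.
\end{theorem}

By Proposition~\ref{prop}(a), this contains \cite[Theorem 3]{ssm}. Sampling whenever the queue is empty, as done there, is no longer adequate: emptiness depends on recent channel states, so the samples would be biased. The policy in Fig.~\ref{fig:two} instead probes near the end of exceptionally long gaps in the traffic. These times are independent of the channels, and the queue is then almost certainly empty.

\begin{figure}[t]
\hrule\medskip
Use channel $1$ in slots $0$ and $1$. In epoch $k\ge1$, which is the interval $[2^k,2^{k+1})$, do the following.
\begin{enumerate}
\item Set $\hat\lambda=2^{-k}A[0,2^k)$, replacing the values $0$ and $1$ by $1/2$. Set $d=\lceil k^{1/4}\rceil$. Let $g$ be the least positive integer with $(1-\hat\lambda)^g\le2^{-k+\sqrt k}$.
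\item The \emph{leader} is a channel $j$ that minimizes $\sum_{1\le k'<k}2^{k'}\hat m_{j,k'}$. Schedule it except during probes.
\item A \emph{probe} starts at $s$ if $[s-g-1,s+d)$ lies in the epoch, $A(s-g-1)=1$, and $A[s-g,s)=0$. It schedules a uniformly random channel for $d$ slots, but stops after any slot with an arrival. It is \emph{complete} if $A[s,s+d)=0$.
\item At the end of the epoch, let $\hat m_{j,k}$ be the average of $f_{\hat\lambda}(v)$ over the words $v$ seen in complete probes of channel $j$. Use $0$ if there are none.
\end{enumerate}
\medskip\hrule
\caption{Policy $\pi_2$ for Theorem~\ref{thm:bounded}.}
\label{fig:two}
\end{figure}

Call epoch $k$ \emph{regular} if $|\hat\lambda-\lambda|\le2^{-k/3}$. Call slot $t$ \emph{harmful} if $u(t)\ne i^*$ and $Q^*(t)>0$. The next lemmas are proved in Appendices~\ref{app:leader} and~\ref{app:harm}.

\begin{lemma}\label{lem:leader}
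With probability $1-O(8^{-k})$, epoch $k$ is regular, has at most $C2^{\sqrt k}$ probes, and has leader $i^*$.
\end{lemma}

\begin{lemma}\label{lem:harm}
The probability that epoch $k$ is regular and contains a harmful probe slot is $O(2^{-ck})$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bounded}]
Let $X(t)=(Q^{\pi_2}(t)-Q^*(t))^+$ and $W(t)=\mathbf 1\{u(t)\ne i^*\}$. Checking the cases $Q^*(t)=0$ and $Q^*(t)>0$ shows that
\[
X(t+1)\le\big(X(t)+W(t)-U^*(t)\big)^+,
\]
and that $X$ increases only in harmful slots. If $X(t)>0$, let $s<t$ be the last time with $X(s)=0$. Then slot $s$ is harmful, and
\begin{equation}\label{eq:excursion}
0<X(t)\le W[s,t)-U^*[s,t).
\end{equation}

Set $\epsilon=(\rho-\lambda)/2$ and fix an integer $\kappa$ with $2^{-\kappa}\le\epsilon/8$. Let $k$ be large and put $w=4^{\sqrt k}$. Let $\mathcal G_k$ be the event that both of the following hold.
\begin{itemize}
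\item Epochs $k-\kappa,\dots,k$ are regular, have leader $i^*$, and contain at most $w$ probe slots in total.
\item $D^*[s,t)-A[s,t)\ge\epsilon(t-s)$ whenever $t\le2^{k+1}$ and $t-s\ge k^2$.
\end{itemize}
By Lemma~\ref{lem:leader}, Assumption~\ref{as}(i) and Hoeffding's inequality, $P(\mathcal G_k^c)=O(8^{-k})$. On $\mathcal G_k$, equations \eqref{eq:lindley} and \eqref{eq:unused} give $Q^*(t)\le k^2$ and $U^*[s,t)\ge\epsilon(t-s)-k^2$ for all $s\le t\le2^{k+1}$.

Suppose $\mathcal G_k$ holds, $t$ is in epoch $k$, and $X(t)>0$. If $s<2^{k-\kappa}$ in \eqref{eq:excursion}, then
\[
W[s,t)\le2^{k-\kappa}+w<\epsilon2^{k-1}-k^2\le U^*[s,t),
\]
a contradiction. So $s$ is a harmful probe slot in one of the epochs $k-\kappa,\dots,k$. Then \eqref{eq:excursion} gives $X(t)\le w$ and $t-s\le2w/\epsilon$. There are at most $w$ choices of $s$. By Lemma~\ref{lem:harm},
\[
E\sum_{t\in\text{epoch }k}X(t)\le4^{k+1}P(\mathcal G_k^c)+\frac{2w^3}{\epsilon}\,O(2^{-ck}),
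\]
which is summable over $k$.
\end{IEEEproof}

\section{Systems without Free Exploration}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is tight, even on instances where every channel performs well.

\begin{theorem}\label{thm:lower}
Let $T$ exceed an absolute constant, and let $2\le N\le T/65$. For every policy $\pi$, there is a deterministic instance such that:
\begin{itemize}
\item one packet arrives every $64$ slots;
\item every channel is $(C\log T)$-stabilizing up to $T$, and $Q^i(t)\le2$ for all $i$ and $t$;
\item $\max_iR_i^\pi(T)\ge cN^{1/3}T^{2/3}/\log T$.
\end{itemize}
\end{theorem}

There are two obstacles. First, a policy that mixes channels may beat every fixed channel, and such gains would pay for its exploration. Second, the backlogs of two stabilizing channels must often coincide, and a switch at such a time is free. We build channels on which mixing does not help and the times of coincidence cannot be predicted.

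Fix numbers $y_n^i\in[0,1]$ and a channel $\chi$ such that $\Delta_n(i)=y_n^i-y_n^\chi\ge0$ for all $n$ and $i$. Packets arrive at times $0,64,128,\dots$, and all channels are OFF in slot $0$. \emph{Frame} $n\ge1$ consists of slots $64(n-1)+1,\dots,64n$. Its first slot is the \emph{test slot}.

In the other slots of a frame, all channels are OFF, with at most one exception: a \emph{common slot}, in which all are ON. When there is a common slot, it is the last slot (\emph{late}) with probability $1/4$ and the second slot (\emph{early}) otherwise.

The channels are divided into two hidden groups, one of which may be empty. The state $x_n\in\{0,1\}^2$ records how many packets each group carries into frame $n$, not counting the new packet. Initially $x_1=(0,0)$. There are three types of frame, and all draws below are independent.
\begin{itemize}
\item \emph{Reset}, $x_n=(0,0)$. Each channel is first reassigned to a uniformly random group. Each group then flips a fair coin, and its channels are ON in the test slot exactly when it shows heads. There is no common slot.
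\item \emph{Full}, $x_n=(1,1)$. The groups flip fair coins in the same way. There is a common slot.
\item \emph{Split}, with a \emph{high} group carrying $1$ and a \emph{low} group carrying $0$. There is a common slot. The high group flips a coin with heads probability $7/8$ for the test slot. If the common slot is late, every low channel is ON in the test slot. If it is early, low channel $i$ is ON in the test slot with probability $(1-y_n^i)/3$.
\end{itemize}
A group that flips a coin carries $0$ into the next frame after heads, and $1$ after tails. A low group carries $0$. These rules agree with the queue dynamics of every channel in the group, so $Q^i(t)\le2$. After any frame, the next one is a reset frame with conditional probability at least $1/4$.

Only the policy's choice $I_n$ in the test slot matters. To bound its cost from below, we use a \emph{relaxed queue}. It receives the same arrivals and services as the policy. At the end of frame $n$, it drops packets, if necessary, so that its carry-over $z_{n+1}$ is at most the larger entry of $x_{n+1}$. By monotonicity, its backlog is at most $Q^\pi$. By induction, $z_n=0$ in reset frames and $z_n=1$ in full frames.

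A split frame is a \emph{mismatch} if the group of $I_n$ does not carry $z_n$. A maximal run of split frames, and each frame in it, is called \emph{light} if $z=0$ in the run's first frame, and \emph{heavy} otherwise. Over the first $M$ frames, let $V$ be the expected number of mismatches, and define
\[
S=\sum_{n=2}^MP(I_n\ne I_{n-1}),\qquad
G=\sum_{n=1}^ME\Delta_n(I_n),\qquad
G'=\sum_{n=1}^ME\big[\mathbf 1\{n\text{ light}\}\Delta_n(I_n)\big].
\]

Both kinds of mismatch are costly. A queue with two packets prefers the high group, whose rate is larger. A queue with one packet prefers the low group, which is always ON when the wait for the common slot would be long.

\begin{lemma}\label{lem:cost}
$R_\chi^\pi(64M+1)\ge V+G'/4$.
\end{lemma}

The policy recognizes a reset frame only after its test slot has passed. Whatever it has seen on its current channel, the coming frame may be split. So it cannot switch without risking a mismatch.

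\begin{lemma}\label{lem:switch}
$S\le90V$.
\end{lemma}

Finally, every channel has slack.

\begin{lemma}\label{lem:slack}
For every channel $i$ and all $s<t$, $P\big(D^i[s,t)-A[s,t)\le c(t-s)\big)\le Ce^{-c(t-s)}$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:cost}--\ref{app:slack}. We also use the following result \cite[Theorem 2 and Fig.~1]{ddkp}. For $M\ge\max(N,6)$, there are a random array $y\in[0,1]^{M\times N}$ and a random arm $\chi$, with $y_n^\chi\le y_n^i$ for all $n$ and $i$, such that every player who observes only $y_n^{I_n}$ after choosing $I_n$ has
\begin{equation}\label{eq:ddkp}
E[G+S]+1\ge\frac{N^{1/3}M^{2/3}}{100\log_2M}.
\end{equation}
The result is stated there for deterministic players, and extends to randomized players by averaging.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Condition on everything up to the choice of $I_{n-2}$. Frame $n-1$ is a reset frame with probability at least $1/4$, and frame $n$ is then light with probability $1/4$. Hence
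\[
E\Delta_n(I_{n-2})\le16\,E\big[\mathbf 1\{n\text{ light}\}\Delta_n(I_{n-2})\big].
\]
Replacing $I_{n-2}$ by $I_n$ changes each expectation by at most $P(I_n\ne I_{n-2})$. These probabilities sum to at most $2S$. Summing over $n\ge3$ gives $G\le2+16G'+34S$. With Lemmas~\ref{lem:cost} and~\ref{lem:switch},
\begin{equation}\label{eq:reduction}
G+S\le2+16G'+3150V\le2+3150\,R_\chi^\pi(64M+1).
\end{equation}

The choices $I_n$ define a valid bandit player. Indeed, to simulate what $\pi$ sees in frame $n$, one needs only independent coins and a single Bernoulli sample with mean $y_n^{I_n}$.

Take $M=\lfloor(T-1)/64\rfloor\ge N$, draw $(y,\chi)$ as in \eqref{eq:ddkp}, and set $y_n^i=0$ for $n>M$. The slots after frame $M$ lower the regret at time $T$ by at most $128$. By \eqref{eq:ddkp} and \eqref{eq:reduction}, the mean regret is at least $cN^{1/3}T^{2/3}/\log T$. By Lemma~\ref{lem:slack} and a union bound, all channels are $(C\log T)$-stabilizing with probability at least $1-T^{-2}$. A deterministic instance with the stated properties therefore exists.
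\end{IEEEproof}

\begin{corollary}\label{cor}
For $N$ and $T$ as in Theorem~\ref{thm:lower}, and $b\ge C\log T$,
\[
c\left(\frac{N^{1/3}T^{2/3}}{\log T}+N^2\right)\le\inf_\pi\overline R^\pi(b,T)\le Cb^4\big(N^{1/3}T^{2/3}\log T+N^2\big).
\]
\end{corollary}

\begin{IEEEproof}
Only the term $N^2$ in the lower bound remains, and we may assume $N\ge6$. Let packets arrive in the even slots. Let one uniformly random channel be always ON, and the others always OFF. That channel is $2$-stabilizing. Its backlog is at most $1$ and is the smallest possible at all times. With probability at least $1/2$, the policy misses it in the first $\lfloor N/2\rfloor$ slots, and then $Q^\pi(t)\ge t/2$ for $t\le N/2$. The regret is at least $cN^2$.
\end{IEEEproof}

The same construction shows that Theorem~\ref{thm:bounded} fails for periodic traffic.

\begin{theorem}\label{thm:markov}
Let $N=2$, and let one packet arrive every $64$ slots. For every policy $\pi$, there are channels that are functions of a finite irreducible Markov chain, such that both have rate above $1/64$, channel $\chi$ has strictly smaller long-run mean backlog, and $\limsup_TR_\chi^\pi(T)/\log T>0$.
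\end{theorem}

\begin{IEEEproof}
Use constant values $y_n^i=y^i$ with $y^1\ne y^2$. The position in the frame, the state, the groups and the frame's draws form a finite Markov chain. It is irreducible on its reachable states, because it restarts at reset frames. Both rates exceed $1/64$ by Lemma~\ref{lem:slack}. Applying \eqref{eq:reduction} to the policy that always uses the other channel shows that $\chi$ is strictly better.

The simulation above turns $\pi$ into a player for the two-armed Bernoulli bandit, with regret $G$. By the Lai--Robbins bound \cite{lr}, no player has $G=o(\log M)$ for all pairs of distinct means in $(0,1)$. The claim follows from \eqref{eq:reduction}.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

A transmitter with no statistical model can match the average backlog of any channel that keeps up with its traffic over polylogarithmic windows. The optimal regret grows as $T^{2/3}$, up to logarithmic factors. Bounded regret survives channel memory when the traffic is Bernoulli and independent of the channels. It does not survive periodic traffic, and it is incompatible with sublinear worst-case regret.

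Our policies were designed for their asymptotic rates, and their constants are large. We have not determined the best power of $b$, the minimax rate when $b$ is constant, or the minimax rate under independent Bernoulli traffic without a backlog gap.

\appendices

\section{Proof of Lemma~\ref{lem:clear}}\label{app:clear}

The queue is non-empty in every slot of a trial, so no offered service is lost. A failed trial thus lasts $\beta$ slots and has at least as many arrivals as services. Channel $i$ cannot fail once $\beta\ge B$. Hence $\beta\le2B$ at all times. Each value of $\beta$ has at most $N$ failures, so the failed trials have total length at most $4NB$.

Within one call, failed trials raise the backlog by at most $F$ in total, and each other trial lowers it by at least $1$. There are therefore at most $q+F$ other trials. The call lasts at most $F+2B(q+F)\le3B(q+F)$ slots, and its backlog never exceeds $q+F+2B$. Its cost is at most
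\[
6Bq^2+6BF^2+6B^2q+6B^2F .
\]
Young's inequality gives $6Bq^2+6B^2q\le q^3/8+CB^3$ and $B^2F\le B^3+BF^2$.

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

There are $N(m+1)$ actions. A round that is not the first to start in its block follows a deletion. So there are at most $n+N(m+1)\le2n$ rounds.

Let $H^*$ be the smaller of $\tau$ and the least power of two that is at least $B$. Put $a^*=(i,H^*)$. A queue that starts empty and uses channel $i$ stays at or below $\min(\tau,Q^i(t))\le H^*$ through the end of the block. So $a^*$ is never deleted.

For each surviving action, let $\ell_a$ be the loss it would produce in the current round. It is determined by the instance and the round's starting time. Rounds that are first in their blocks cover disjoint intervals under $a^*$, and each other round adds backlog cost at most $\tau B$. Since $N(m+1)\tau\le n$,
\begin{equation}\label{eq:comp}
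\sum_{\rm rounds}\ell_{a^*}\le\sum_{t\in\rm epoch}Q^i(t)+nB+2n(2B)^3 .
\end{equation}

Let $\Phi=\sum_ap_a/\eta_a$. Use primes for values after an update, with $p'_a=0$ for a deleted action. We have $1-x\le e^{-x}$ for all $x$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Thus
\[
\Phi'-\nu\le\sum_a\frac{p'_ae^{-\eta_a\nu}}{\eta_a}\le\sum_a\frac{p_ae^{-\eta_a\hat\ell_a}}{\eta_a}\le\Phi-\ell+\frac12\sum_a\eta_ap_a\hat\ell_a^2 .
\]
Let $p^0$ and $\Phi^0$ be the initial values. The final probability of $a^*$ is at most $1$, so $\sum\nu\le\sum\hat\ell_{a^*}+\eta_{a^*}^{-1}\log(1/p^0_{a^*})$. Summing over rounds gives
\begin{equation}\label{eq:master}
\sum_{\rm rounds}\ell\le\sum_{\rm rounds}\hat\ell_{a^*}+\frac{\log(1/p^0_{a^*})}{\eta_{a^*}}+\Phi^0+\frac12\sum_{\rm rounds}\sum_a\eta_ap_a\hat\ell_a^2 .
\end{equation}

The initial weights $H^{-4}$ sum to between $N$ and $2N$. Hence $\Phi^0\le n(m+1)$, and the second term of \eqref{eq:master} is at most $16nB^4\log(2N\tau^4)$. Conditionally on the past, $\hat\ell_a$ has mean $\ell_a$ and $p_a\hat\ell_a^2$ has mean $\ell_a^2$. Since $\ell_a\le H^3+\tau H\le2\tau H^2$,
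\[
\sum_a\eta_a\ell_a^2\le N(m+1)\cdot4\tau^2/n=4(m+1).
\]
The number of rounds is a bounded stopping time. Taking expectations in \eqref{eq:master} and using \eqref{eq:comp} proves the lemma.

\section{Proof of Lemma~\ref{lem:leader}}\label{app:leader}

Call a probability \emph{negligible} if it is $O(2^{-ak})$ for every $a$. By Hoeffding's inequality, epoch $k$ is irregular with negligible probability. In a regular epoch with $k$ large,
\begin{equation}\label{eq:g}
\left|g-\frac{k-\sqrt k}{\log_2(1/(1-\lambda))}\right|\le2,\qquad\text{so}\qquad(1-\lambda)^g=\Theta\big(2^{-k+\sqrt k}\big).
\end{equation}

Condition on the channels and on earlier arrivals that make the epoch regular. Attach to each slot an independent uniform channel, to be used if a probe starts there. Fix $j$. For each allowed starting slot $s$, let $Z_s$ indicate a complete probe of $j$ starting at $s$. All the $Z_s$ have the same mean,
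\[
p=\lambda(1-\lambda)^{g+d}/N=2^{-k+\sqrt k-O(k^{1/4})}.
\]
They are independent within each residue class modulo $g+d+1$. A class has $r\ge c2^k/k$ members. For fixed weights $\phi_s\in[0,1]$, Bernstein's inequality gives, within the class,
\[
P\Big(\Big|\sum_s\phi_s(Z_s-p)\Big|>rp/k\Big)\le2e^{-rp/(3k^2)},
\]
which is negligible.

Apply this to every class, once with $\phi_s=1$ and once with $\phi_s=f_{\hat\lambda}(D^j(s),\dots,D^j(s+d-1))/d$. Take the ratio of the two sums. Replacing $\hat\lambda$ by $\lambda$ and restoring the $O(k)$ boundary slots yields
\begin{equation}\label{eq:accurate}
\hat m_{j,k}=2^{-k}\sum_{t\in\text{epoch }k}q_d^j(t)+O(d/k),
\end{equation}
except with negligible probability. The same argument, applied to the indicators that a probe starts, bounds the number of probes by $C2^{\sqrt k}$.

Now let $T=2^k$. Except with negligible probability, \eqref{eq:accurate} holds for all channels in all epochs from $\lceil k/2\rceil$ to $k-1$. In these epochs $d\ge d_0$. Earlier slots contribute $o(T)$ to the totals in step 2 and to $\sum_tq_{d_0}^j(t)$. So the total of $j$ is at least $\sum_{t<T}q_{d_0}^j(t)-o(T)$, while the total of $i^*$ is at most $\sum_{t<T}q^*(t)+o(T)$. By Assumption~\ref{as}(ii), the leader is $i^*$ with probability $1-O(8^{-k})$.

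\section{Proof of Lemma~\ref{lem:harm}}\label{app:harm}

A probe stops after its first arrival, so $Q^*$ does not increase over its slots. A probe that starts at $s$ can thus contain a harmful slot only if $Q^*(s)>0$.

Fix $s$ and an integer $g$ satisfying \eqref{eq:g}. Condition on $A(s-g-1)=1$ and $A[s-g,s)=0$. By \eqref{eq:lindley}, $Q^*(s)>0$ requires $A[s-n-1,s)>D^*[s-n,s)$ for some $n\ge g$. The left side is stochastically at most $1+\mathrm{Bin}(n,\lambda)$, and the conditioning does not affect the channels. By Assumption~\ref{as}(i) and Hoeffding's inequality, the conditional probability is at most $Ce^{-cg}$.

The conditioning event has probability $O(2^{-k+\sqrt k})$. Summing over $2^k$ slots and at most five values of $g$, each of order $k$, gives $O(2^{\sqrt k-ck})$. This proves the lemma after decreasing $c$.

\section{Proof of Proposition~\ref{prop}}\label{app:examples}

Suppose channel $j$ satisfies the bound in Assumption~\ref{as}(i). Restarting its queue $d$ slots before $t$ removes only the terms with $s<t-d$ from \eqref{eq:lindley}. Hence
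\begin{equation}\label{eq:trunc}
E[q^j(t)-q_d^j(t)]\le\sum_{n\ge d}(n+1)Ce^{-cn}\le Ce^{-cd}.
\end{equation}

In case (b), every channel satisfies (i) for any $\rho\in(\lambda,\rho')$ and a large $K$. By \eqref{eq:trunc}, the gap persists for a large $d_0$. This gives (ii) for all large $T$, and increasing $K$ covers the rest.

For case (a), consider a function of $T$ consecutive states of the chain that changes by at most $d$ when one state changes. Two copies of the chain, started from possible successors of the same state, lie in the same cyclic class. They can therefore be coupled in bounded mean time. So the Doob martingale of the function has increments at most $Cd$. By Azuma's inequality, the function deviates from its mean by $\delta T$ with probability at most $2e^{-c\delta^2T/d^2}$. Taking $d=1$ proves (i).

Let $J_{j,d}$ be the stationary mean of $q_d^j$. It increases with $d$ to the steady-state mean backlog $J_j\in[0,\infty]$, and $J_{i^*}$ is finite by \eqref{eq:trunc}. Choose $d_0$ and $\gamma$ so that $J_{j,d_0}\ge J_{i^*}+4\gamma$ for all $j\ne i^*$. Since the chain is finite and irreducible, $E\sum_{t<T}q_d^j(t)=TJ_{j,d}+O(d^2)$.

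Take $d=\lceil C\log T\rceil$ with $C$ large. With probability $1-O(T^{-3})$,
\[
\sum_{t<T}q_{d_0}^j(t)\ge T(J_{j,d_0}-\gamma),\qquad
\sum_{t<T}q_d^*(t)\le T(J_{i^*}+\gamma),\qquad
\sum_{t<T}\big(q^*(t)-q_d^*(t)\big)\le\gamma T .
\]
The first two follow from the concentration bound. The third follows from \eqref{eq:trunc} and Markov's inequality. Together they give (ii).

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

A packet that waits for the common slot pays, after the test slot, an average of $\frac34\cdot1+\frac14\cdot63=16.5$. A packet that stays through the whole frame pays $63$. A low channel $i$ is OFF in the test slot with probability $\frac12+\frac14y_n^i$, and only when the common slot is early. Given the past and $I_n$, the mean cost of a split frame in the relaxed queue is therefore
\[
\begin{array}{c|c|c}
 & \text{no mismatch} & \text{mismatch}\\ \hline
z_n=0 & \frac32+\frac14y_n^{I_n} & 1+16.5/8>3\\
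z_n=1 & h:=2+16.5+63/8 & \text{at least }2+16.5+63/2>h+23 .
\end{array}
\]

In a light run, $z$ stays at $0$. Each light frame thus has mean cost at least $\frac32+\frac14y_n^{I_n}+\mathbf 1\{\text{mismatch}\}$.

In a heavy run, $z$ can fall from $1$ to $0$ only through a mismatch. Let $V_z$ be the expected number of mismatches in heavy frames with carry-over $z$. A run continues with probability $1/8$ per frame, so a mismatch is followed on average by $1/7$ further frames of its run. Hence the expected number of heavy frames with $z=0$ is at most $V_1/7$. Since $h<28$, the heavy frames have mean total cost at least
\[
h\,E[\#\text{heavy frames}]-hV_1/7+23V_1+3V_0\ge h\,E[\#\text{heavy frames}]+V_1+V_0 .
\]

Reset and full frames have the same mean cost under every policy. Each is followed by a light run with probability $1/4$ and by a heavy run with probability $1/4$, whichever channel is chosen. Thus the probability that frame $n$ is reset, full, light or heavy does not depend on the policy.

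The policy that always uses $\chi$ has no mismatches and drops no packets. Its mean cost is $h$ in a heavy frame and $\frac32+\frac14y_n^\chi$ in a light frame. Subtracting its cost proves the lemma.

\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

For $n\ge2$, let $r$ be the last reset frame before $n$. Call $n$ a \emph{first switch} if $I_r=\dots=I_{n-1}\ne I_n$. A completed frame was a reset frame exactly when it had no common slot. So $r$, and the event of a first switch, are determined by the policy's randomization and its observations before frame $n$. We show that, given this information, a first switch is a mismatch with probability at least $1/18$.

Condition also on everything before frame $r$, and let $j=I_r$. The channels agree outside the test slots, so since frame $r$ the policy has seen only the states of channel $j$. It knows the carry-over of $j$'s group, and $z$ equals that carry-over. We track the conditional probability that the next frame is split.

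After frame $r$, the other group's coin is unseen, so this probability is $1/2$. While $j$'s group carries $1$, let $o$ be the odds of split against full. It starts at $1$. Every frame strictly between $r$ and $n$ is known not to be a reset frame. There are three cases for such a frame.
\begin{enumerate}
\item The group of $j$ carries $1$, and $j$ is OFF in the test slot. The transitions split to split, full to split, and full to full have weights $o/8$, $1/4$ and $1/4$. The new odds are $1+o/2$. Hence $1\le o\le2$ always, and the next frame is split with probability at least $1/2$.
\item The group of $j$ carries $1$, and $j$ is ON in the test slot. The transitions split to reset, full to reset, and full to split have weights $7o/8$, $1/4$ and $1/4$. Since $o\le2$, the next frame is split with probability at least $1/9$.
\item The group of $j$ carries $0$. The frame is then split, with $j$ low. The observations are independent of the high group's coin, so the next frame is split with probability $1/8$.
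\end{enumerate}
In the first two cases, the position of the common slot carries no information. It has the same law in full and split frames, and is independent of the group coins.

Thus frame $n$ is split with conditional probability at least $1/9$. For each channel other than $j$, whether it joined $j$'s group in frame $r$ is a fair coin. These coins are independent of the states of $j$ and of the carry-overs of its group and the other group. So with probability at least $1/18$, frame $n$ is split and $I_n$ lies in the other group, which is a mismatch. The expected number of first switches is therefore at most $18V$.

Every switch occurs between some first switch $n$ and the first reset frame at or after $n$, inclusive. The next frame is always a reset frame with conditional probability at least $1/4$, so this stretch has conditional mean length at most $5$. Hence $S\le5\cdot18V$.

\section{Proof of Lemma~\ref{lem:slack}}\label{app:slack}

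Condition on everything before frame $n$. With probability at least $(1/4)^3$, the following all occur: frame $n+1$ is a reset frame; in it, the group of $i$ flips heads and the other group flips tails; and frame $n+2$ has a late common slot. Channel $i$ then empties its queue in the test slot of frame $n+2$, so the common slot is unused.

The interval $[s,t)$ contains at least $(t-s)/192-2$ disjoint triples of consecutive frames. So $U^i[s,t)$ stochastically dominates a binomial variable with one trial per triple and success probability $1/64$. By \eqref{eq:unused} and $Q^i\le2$, we have $D^i[s,t)-A[s,t)\ge U^i[s,t)-2$. Hoeffding's inequality completes the proof.

\begin{thebibliography}{99}
\bibitem{ssm} T. Stahlbuhk, B. Shrader, and E. Modiano, ``Learning algorithms for minimizing queue length regret,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021; arXiv:2005.05206.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol. 32, 2002.
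\bibitem{krish} S. Krishnasamy, R. Sen, R. Johari, and S. Shakkottai, ``Learning unknown service rates in queues: A multiarmed bandit approach,'' \emph{Oper. Res.}, vol. 69, 2021.
\bibitem{freund} D. Freund, T. Lykouris, and W. Weng, ``The transient cost of learning in queueing systems,'' arXiv:2308.07817.
\bibitem{tekin} C. Tekin and M. Liu, ``Online learning of rested and restless bandits,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{walton} N. S. Walton, ``Two queues with non-stochastic arrivals,'' \emph{Oper. Res. Lett.}, vol. 42, 2014.
\bibitem{huang} J. Huang, L. Golubchik, and L. Huang, ``Queue scheduling with adversarial bandit learning,'' arXiv:2303.01745.
\bibitem{ks} G. Krishnakumar and A. Sinha, ``Minimizing queue length regret for arbitrarily varying channels,'' 2025.
\bibitem{lk} J. Lee and C. Kim, ``A parameter-free best-of-both-worlds policy for queueing bandits,'' arXiv:2611.02431.
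\bibitem{adt} R. Arora, O. Dekel, and A. Tewari, ``Online bandit learning against an adaptive adversary: From regret to policy regret,'' in \emph{Proc. ICML}, 2012.
\bibitem{bdhn} S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh, ``Multi-scale online learning: Theory and applications to online auctions and pricing,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.
\bibitem{li} Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. S. Shamma, ``Online switching control with stability and regret guarantees,'' in \emph{Proc. L4DC}, 2023.
\bibitem{ddkp} O. Dekel, J. Ding, T. Koren, and Y. Peres, ``Bandits with switching costs: $T^{2/3}$ regret,'' in \emph{Proc. STOC}, 2014; arXiv:1310.2997.
\bibitem{composite} O. Dekel, J. Ding, T. Koren, and Y. Peres, ``Online learning with composite loss functions,'' in \emph{Proc. COLT}, 2014.
\bibitem{lr} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol. 6, 1985.
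\end{thebibliography}

\end{document}
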